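\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\UU}{\mathbb U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Communication Complexity of Two-Block Convex Optimization\\ and the Optimality of Accelerated ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many bits two parties must exchange to solve a convex composite problem in $\R^d$ whose data are divided between them. If $N_\eps$ is the iteration bound of the accelerated linearized ADMM of Ouyang, Chen, Lan and Pasiliao, then every randomized protocol needs $\Omega(d\min\{d,N_\eps\})$ bits. No restriction is placed on the number of rounds, the content of the messages or the local computation. In particular, minimizing a sum of two Lipschitz convex functions to accuracy $1/d$ requires $\Omega(d^2)$ bits. At inverse polynomial accuracy, this closes the gap between $d$ and $d^2$ left by Tsitsiklis and Luo in 1987. Likewise, approximately solving a linear system with condition number of order $\kappa\le d$ requires $\Omega(d\kappa)$ bits. The main tool is an entropy inequality: two independent random $n\times n$ unitary matrices must have relative entropy $\Omega(n^2)$ in order to keep the spectrum of their product out of an arc of length $C/n$.
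\end{abstract}

\section{Introduction}

The alternating direction method of multipliers (ADMM) is designed for problems that come in two blocks. In the terminology of Ouyang, Chen, Lan and Pasiliao \cite{OCLP}, these are the affine equality constrained composite optimization (AECCO) problem
\begin{equation}\label{AECCO}
\min_{x\in X,\,w}\ G(x)+F(w)\quad\text{s.t.}\quad Bw-Kx=b,
\end{equation}
and its special case, the unconstrained composite optimization (UCO) problem
\begin{equation}\label{UCO}
f^*:=\min_{x\in X}\ \{f(x):=G(x)+F(Kx)\}.
\end{equation}
Here $X$ is a closed convex set, $G$ and $F$ are convex, $G$ is smooth, and $B$ and $K$ are linear.

ADMM never needs all the data in one place. Each block solves its own subproblem, and only vectors pass between the blocks. Its iteration count therefore bounds how much the blocks must tell each other. This paper asks whether any other scheme could manage with less. Such a scheme might exchange sketches of the operators, learned preconditioners, compressed updates, or messages with no geometric meaning at all. We show that, until the iteration count reaches the dimension, no scheme saves more than a logarithmic factor over accelerated ADMM.

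\subsection{Notations and terminologies}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ stand for positive absolute constants whose values may change from line to line. Numbered constants keep their values. Logarithms are natural.

\begin{dfn}
A \emph{protocol} is run by two parties, Alice and Bob, who have private inputs and shared random coins. The coins and the bits sent so far determine who speaks next. The next bit is an arbitrary measurable function of these and of the speaker's input. At the end Alice produces an output. The \emph{cost} is the largest number of bits sent, over all inputs and coins. The protocol \emph{solves} a problem if on every admissible input its output is correct with probability at least $2/3$.
\end{dfn}

For \eqref{UCO} we fix a dimension $d$ and positive constants $L_G$, $D_X$, $D_{X,K}$, $D_Y$. Alice holds a compact convex set $X\subset\R^d$ containing $0$ and a matrix $K\in\R^{d\times d}$. The diameters of $X$ and $KX$ are at most $D_X$ and $D_{X,K}$. Bob holds convex functions $G,F:\R^d\to\R$. The gradient of $G$ is $L_G$-Lipschitz, with $\|\nabla G(0)\|\le L_GD_X$. The function $F$ is $(D_Y/2)$-Lipschitz, so the domain of its conjugate $F^*$ lies in the centered ball $Y$ of diameter $D_Y$. An \emph{$\eps$-solution} is a point $x\in X$ with $f(x)-f^*\le\eps$. We set
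\begin{equation}\label{Neps}
N_\eps:=\sqrt{\frac{L_GD_X^2}{\eps}}+\frac{D_{X,K}D_Y}{\eps}.
\end{equation}

The unitary group of $\C^n$ is $\UU(n)$, and $\sigma_n$ is its Haar probability measure. For a probability measure $\mu$ on $\UU(n)$ or on $\UU(n)^k$, we denote by $H(\mu)$ its relative entropy with respect to Haar measure.

\subsection{Accelerated ADMM as a protocol}

The accelerated linearized ADMM (AL-ADMM) of \cite{OCLP} has error
\[
O\Big(\frac{L_GD_X^2}{N^2}+\frac{D_{X,K}D_Y}{N}\Big)
\]
after $N$ iterations, so it finds an $\eps$-solution in $O(N_\eps)$ iterations. To turn it into a protocol, its messages have to be rounded. Given $\gamma\in(0,1]$ and $R>0$, fix a $\gamma R$-net of the centered ball of radius $3R$ with at most $(1+6/\gamma)^d$ points, and let $[u]_R$ be a nearest net point to $u$.

\medskip
\noindent\textbf{Algorithm 1} (AL-ADMM with rounded messages). Set $x_1=x_1^{ag}=y_0=y_1=0$, $\rho=D_Y/D_{X,K}$, $\alpha_t=2/(t+1)$ and $\gamma=N^{-2}$. For $t=1,\dots,N$:
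\begin{enumerate}
\item Alice forms $x_t^{md}=(1-\alpha_t)x_t^{ag}+\alpha_tx_t$ and sends $\hat x_t=[x_t^{md}]_{D_X}$.
\item Bob forms $\tilde y_t=y_t+\frac{t-1}{t}(y_t-y_{t-1})$ and sends $g_t=[\nabla G(\hat x_t)]_{L_GD_X}$ and $\hat y_t=[\tilde y_t]_{D_Y}$.
\item Alice computes
\[
x_{t+1}=\argmin_{x\in X}\ \langle g_t,x\rangle+\langle\hat y_t,Kx\rangle+\frac{(t-1)\rho}{2t}\|K(x-x_t)\|^2+\frac{L_G}{t}\|x-x_t\|^2,
\]
sets $x_{t+1}^{ag}=(1-\alpha_t)x_t^{ag}+\alpha_tx_{t+1}$, and sends $\hat v_{t+1}=[Kx_{t+1}]_{D_{X,K}}$.
\item Bob computes $w_{t+1}=\argmin_w F(w)-\langle y_t,w\rangle+\frac\rho2\|w-\hat v_{t+1}\|^2$ and $y_{t+1}=y_t-\rho(w_{t+1}-\hat v_{t+1})$.
\end{enumerate}
Alice outputs $x_{N+1}^{ag}$.
\medskip

Without the rounding, this is AL-ADMM with the parameters given in \cite{OCLP} for bounded domains. Each iteration costs $O(d\log N)$ bits.

\subsection{Lower bounds for AECCO and UCO problems}

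Tsitsiklis and Luo \cite{TL} introduced the problem of minimizing $f_1+f_2$ when two parties each hold one convex function. For Lipschitz functions they proved a lower bound of order $d\log(1/\eps)$ bits. They also gave a cutting plane protocol whose cost is $d^2$ times logarithmic factors. The lower bound comes from counting the possible answers, and it was extended to many parties in \cite{KA}. Stronger lower bounds have been obtained by changing the question in one of three ways.

\begin{enumerate}
\item[1)] \emph{Restricted messages.} Ouyang and Xu \cite{OX} proved that the rate of the fully linearized method of \cite{OCLP} is optimal for deterministic methods with a first-order oracle. Arjevani and Shamir \cite{AS} bounded the number of rounds under a linear span assumption. Randomized lower bounds on the number of matrix-vector products for linear systems appear in \cite{BHSW,DEM,Sh}. These results do not bound the length of an arbitrary conversation.

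\item[2)] \emph{Restricted interaction.} Quadratic bounds are known for protocols with a single round \cite{AS} and for one-pass streaming algorithms \cite{DKS}.

\item[3)] \emph{Exact problems.} Quadratic bounds are known for deciding singularity and for solving linear systems and linear programs exactly \cite{CS,VWW,GLP}. Nothing in these problems prevents the answer from depending on exponentially small quantities, so the bounds do not transfer to additive accuracy $d^{-O(1)}$.
\end{enumerate}

To our knowledge, for unrestricted protocols at inverse polynomial accuracy, no lower bound larger than $d$ times a polylogarithmic factor was known. There is a structural obstacle. An approximate solution of a linear system can be \emph{verified} with $O(d\log(1/\eps))$ bits. An argument that also applies to verification, such as counting or a fooling set, cannot give more.

\subsection{Contribution of the paper}

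Firstly, we prove in Theorem \ref{thmLin} that approximately solving a two-block linear system with condition number at most $2\kappa$ requires $\Omega(d\kappa)$ bits, for all $C\le\kappa\le d$. Corollary \ref{corTL} deduces an $\Omega(d^2)$ bound for the problem of Tsitsiklis and Luo at accuracy $1/d$. It also shows that the square root of the condition number is unavoidable in the bit complexity of smooth strongly convex minimization, until that square root reaches $d$.

Secondly, Theorem \ref{thmUCO} shows that the communication complexity of \eqref{UCO} is $d\min\{d,N_\eps\}$ up to logarithmic factors. For $N_\eps\le d$, Algorithm 1 is optimal among all protocols up to the number of bits used for one coordinate. Both terms of \eqref{Neps} are necessary.

Thirdly, we prove the inequality behind these results, Theorem \ref{thmEnt}. It says that the product of two independent unitary matrices has eigenvalues within $C/n$ of $1$ unless their laws have relative entropy $\Omega(n^2)$. This gets around the obstacle above. A solver that is run on a few random right-hand sides detects the \emph{absence} of such eigenvalues, and that property has no short certificate.

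Several ingredients have earlier sources. Using a linear solver to detect small eigenvalues is the strategy of \cite{BHSW} in the oracle model. Showing that every large product set contains bad inputs is the corruption method; see \cite{Ra}. Fixing directions until the remaining distribution is well spread is a density increment argument in the spirit of \cite{GLMWZ}, and we implement it with Neretin's map $\UU(n)\to\UU(n-1)$ \cite{Ne}. Concentration of measure was used for the gap Hamming problem in \cite{Vi}, and interleaved group products were studied in \cite{GV}. The main new step is Lemma \ref{lemTrace}, which controls traces of powers of order up to a constant fraction of the dimension.

\section{An entropy inequality for products of unitary matrices}

For $U,V\in\UU(n)$ and $\xi>0$, let $Z_\xi(U,V)$ be the number of singular values of $I-VU$ that are smaller than $\xi$. Equivalently, it is the number of eigenvalues $z$ of $VU$ with $|1-z|<\xi$. This function is bounded, lower semicontinuous and symmetric in $U$ and $V$.

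\subsection{An entropy functional}

Fix $\xi,\lambda>0$ and define, for every $n\ge1$,
\begin{equation}\label{Phi}
\Phi_n:=\min_{\mu,\nu}\ H(\mu)+H(\nu)+\lambda\,\E Z_\xi(U,V),
\end{equation}
where $U\sim\mu$ and $V\sim\nu$ are independent elements of $\UU(n)$. The minimum is attained, by weak compactness and lower semicontinuity. The next proposition shows that the increments of $\Phi_n$ control how much a minimizer reveals about any one matrix-vector product.

\begin{pro}\label{proMin}
Let $n\ge2$ and let $(\mu,\nu)$ attain \eqref{Phi}. Then $\mu$ and $\nu$ have densities at most $e^{\Phi_n}$. For every unit vector $x$, the laws of $Ux$ and $Vx$ have densities at most $e^{\Phi_n-\Phi_{n-1}}$ with respect to the uniform measure on the sphere. In particular, $\Phi_n\ge\Phi_{n-1}$.
\end{pro}

\begin{proof}
By symmetry it suffices to treat $\mu$. Put $Z_\nu(U):=\int Z_\xi(U,V)\,d\nu(V)$. Since $\mu$ is optimal for the given $\nu$, the Gibbs variational principle yields
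\begin{equation}\label{Gibbs}
\frac{d\mu}{d\sigma_n}(U)=e^{\Phi_n-H(\nu)-\lambda Z_\nu(U)}\le e^{\Phi_n}.
\end{equation}

Fix unit vectors $x,y$ and unitary matrices $Q_x,Q_y$ with first columns $x,y$. A Haar matrix conditioned on $Ux=y$ has the form $U=Q_y\diag(1,U')Q_x^*$ with $U'\sim\sigma_{n-1}$. Write
\[
W:=Q_x^*VQ_y=\begin{pmatrix}a&p^*\\ q&W_0\end{pmatrix},\qquad V':=W_0+\frac{qp^*}{1-a}.
\]
Here $a\ne1$ almost surely, because $H(\nu)<\infty$. For $u\in\C^{n-1}$ and $s(u):=p^*u/(1-a)$ we have
\begin{equation}\label{lift}
W\,(s(u),u)=(s(u),V'u).
\end{equation}
Since $W$ preserves norms, $V'$ is unitary. Replacing $W$ by $\diag(1,Q)W$ replaces $V'$ by $QV'$. Hence the map $V\mapsto V'$ sends $\sigma_n$ to $\sigma_{n-1}$, and the law $\nu'$ of $V'$ satisfies $H(\nu')\le H(\nu)$.

The matrix $VU$ is unitarily similar to $W\diag(1,U')$. For $u\in\C^{n-1}$ let $\tilde u:=(s(U'u),u)$. This lift is linear, it satisfies $\|\tilde u\|\ge\|u\|$, and \eqref{lift} gives
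\[
\|(I-W\diag(1,U'))\tilde u\|=\|(I-V'U')u\|.
\]
By the Courant--Fischer principle, $Z_\xi(U,V)\ge Z_\xi(U',V')$. In view of \eqref{Gibbs}, the density of $Ux$ at $y$ is therefore at most
\[
e^{\Phi_n-H(\nu')}\int e^{-\lambda Z_{\nu'}(U')}\,d\sigma_{n-1}(U')\le e^{\Phi_n-\Phi_{n-1}}.
\]
The last step is the Gibbs principle in dimension $n-1$.
\end{proof}

This suggests the following notion.

\begin{dfn}
A law $\mu$ on $\UU(n)$ is \emph{$\delta$-regular} if its density is at most $e^{\delta n^2}$ and, for every unit vector $x$, the law of $Ux$ has density at most $e^{\delta n}$.
\end{dfn}

\subsection{Main estimations}

We now show that for regular laws the expected spectrum of $VU$ is close to uniform on scales down to $C/n$. We write each matrix as a Haar matrix plus a displacement and expand the powers of $VU$. Terms with few displacements are controlled by orthogonality, and terms with many displacements by their operator norm.

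We use two standard facts to construct the displacements. First, if $n\ge3$ and $\varphi:\UU(n)\to\R$ is $1$-Lipschitz for $\|\cdot\|_F$, then $\sigma_n(\varphi\ge\int\varphi\,d\sigma_n+t)\le e^{-cnt^2}$ for $t\ge0$ \cite[Chapter 5]{Me}. Second, suppose that $\mu(E)\le\sigma_n(E^r)+\beta$ for all closed sets $E$, where $E^r$ is the closed $r$-neighborhood. Then $\mu$ and $\sigma_n$ have a coupling under which the distance exceeds $r$ with probability at most $\beta$ \cite{St}.

\begin{lem}\label{lemCouple}
There is an absolute constant $C_1$ with the following property. If $n\ge3$ and $\mu$ is $\delta$-regular, then there is a pair $(U,U_0)$ with $U\sim\mu$, $U_0\sim\sigma_n$ and $\PP(\|U-U_0\|_F^2>C_1\delta n)\le e^{-\delta n^2}$.
\end{lem}

\begin{proof}
A closed set $E$ with $\mu(E)>e^{-\delta n^2}$ has $\sigma_n(E)\ge e^{-2\delta n^2}$. Concentration for $-\dist(\cdot,E)$ shows that the Haar mean of $\dist(\cdot,E)$ is at most $\sqrt{2\delta n/c}$. Concentration for $\dist(\cdot,E)$ then gives $\sigma_n(E^r)\ge1-e^{-\delta n^2}$ for $r=3\sqrt{\delta n/c}$. Thus $\mu(E)\le\sigma_n(E^r)+e^{-\delta n^2}$ for every closed $E$.
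\end{proof}

For the rest of this subsection, $\mu$ and $\nu$ are $\delta$-regular, and $(U,U_0)$ and $(V,V_0)$ are independent pairs given by Lemma \ref{lemCouple}. Let $S:=U-U_0$ if $\|U-U_0\|_F^2\le C_1\delta n$, and $S:=0$ otherwise. Define $T$ from $(V,V_0)$ in the same way. Then $U_0+S$ and $V_0+T$ are unitary, and
\begin{equation}\label{ST}
\|S\|,\|T\|\le2,\qquad\|S\|_F^2,\|T\|_F^2\le C_1\delta n.
\end{equation}
The displacement $S$ may depend on $U_0$ in an arbitrary way. The next lemma holds regardless of such dependence. The representation theory in its proof can be found in \cite{FH}.

\begin{lem}\label{lemBessel}
Let $n\ge2$, and let $U_0$ and $V_0$ have law $\sigma_n$.
\begin{enumerate}
\item[a)] If $\varphi$ is any square integrable scalar random variable, $1\le j\le n/2$ and $0\le g\le j$, then
\[
\|\E[\varphi\,U_0^{\otimes g}]\|_F^2\le(2j/n)^g\,\E|\varphi|^2.
\]
\item[b)] If $x,y$ are random unit vectors and the pairs $(y,U_0)$ and $(x,V_0)$ are independent, then for every integer $p\ge1$,
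\[
\E|y^*V_0U_0x|^{2p}\le(p+1)(p/n)^p.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For pairwise inequivalent irreducible unitary representations $\varrho_i$ of dimensions $d_i$, Schur orthogonality and Bessel's inequality give
\begin{equation}\label{Bessel}
\sum_id_i\,\|\E[\varphi\,\varrho_i(U_0)]\|_F^2\le\E|\varphi|^2.
\end{equation}

a) By Schur--Weyl duality, the irreducible components of $U_0^{\otimes g}$ are indexed by Young diagrams with $g$ boxes. By the hook length and hook content formulas, the multiplicity of a component divided by its dimension equals
\[
\frac{g!}{\prod_{(r,s)}(n+s-r)}\le\frac{g!}{(n-g)^g}\le\Big(\frac{2j}{n}\Big)^g,
\]
where the product runs over the boxes of the diagram. Now apply \eqref{Bessel}.

b) The representation $\varrho$ on $\Sym^p\C^n\otimes\overline{\Sym^p\C^n}$ is the sum of $p+1$ inequivalent irreducible representations $\varrho_0,\dots,\varrho_p$, with highest weights $(i,0,\dots,0,-i)$. Let $\hat x:=x^{\otimes p}\otimes\bar x^{\otimes p}$ and let $\hat x^i$ be its $i$-th component. The number $a_i:=\|\hat x^i\|^2$ is the same for all unit vectors $x$. In orthonormal bases,
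\[
|y^*V_0U_0x|^{2p}=\sum_{i=0}^p\ \sum_{r,s,t}\Big[\overline{\hat y^i_r}\,\varrho_i(U_0)_{st}\Big]\Big[\varrho_i(V_0)_{rs}\,\hat x^i_t\Big].
\]
The two brackets are independent. By \eqref{Bessel}, the expectation of each, viewed as an array indexed by $(r,s,t)$, has squared norm at most $a_i/d_i$. The Cauchy--Schwarz inequality bounds the desired moment by $\sum_ia_i/d_i$.

To estimate $a_i/d_i$, take a fixed unit vector $u$ and a Haar matrix $W$. Since $\hat u^*\varrho(W)\hat u=|u^*Wu|^{2p}$, Schur orthogonality gives
\[
\frac{a_i^2}{d_i}=\E\Big[|u^*Wu|^{2p}\,\overline{(\hat u^i)^*\varrho_i(W)\hat u^i}\Big]\le a_i\,\E|u^*Wu|^{2p}=a_i\binom{n+p-1}{p}^{-1}\le a_i\Big(\frac pn\Big)^p.\qedhere
\]
\end{proof}

The matrices $S$ and $T$ need not be small in operator norm. However, the few directions in which they are large do not line up.

\begin{lem}\label{lemWords}
Let $\eta\in(0,1)$. For every sufficiently small fixed $\delta>0$ and all large $n$, with probability at least $1-e^{-\eta^2n/4}$ each of the six matrices
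\begin{equation}\label{six}
SV_0S,\quad STS,\quad SV_0U_0T,\quad TU_0T,\quad TST,\quad TU_0V_0S
\end{equation}
has norm at most $24\eta$.
\end{lem}

\begin{proof}
By symmetry we consider the first three. Let $r:=\lceil C_1\delta n/\eta^2\rceil$. By \eqref{ST}, truncating $S$ or $T$ to its $r$ largest singular values changes it by at most $\eta$ in norm. Truncating both outer factors of a product in \eqref{six} therefore changes the product by at most $8\eta$.

Let $M\in\{V_0,T,V_0U_0\}$ be the middle factor. The truncated product has norm at most $4\sup|y^*Mx|$. Here $y$ ranges over the unit sphere of the top $r$-dimensional right singular subspace of the left factor, and $x$ over that of the top left singular subspace of the right factor. Fix a $1/4$-net of the unit sphere of $\C^r$ with at most $9^{2r}$ points, and carry it to these two spheres by measurably chosen singular vectors. The supremum is at most twice the maximum over the resulting pairs, of which there are at most $9^{4r}$. It thus suffices that $|y^*Mx|\le2\eta$ for each pair.

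For $M\in\{V_0,T\}$, the vectors $x,y$ are functions of $S$ and are independent of $(V,V_0)$. Hence
\[
\PP(|y^*V_0x|>\eta)=(1-\eta^2)^{n-1},\qquad\PP(|y^*Vx|>\eta)\le e^{\delta n}(1-\eta^2)^{n-1},
\]
where the second bound uses regularity. Moreover $|y^*Tx|\le|y^*Vx|+|y^*V_0x|$.

For $M=V_0U_0$, the vector $y$ is a function of $S$ and $x$ is a function of $T$. Lemma \ref{lemBessel}b) with $p=\lfloor\eta^2n/3\rfloor$ and Markov's inequality give $\PP(|y^*Mx|>\eta)\le n3^{-p}$.

For small $\delta$ and large $n$, each of these probabilities is at most $e^{-\eta^2n/3}$. Since $9^{4r}\le Ce^{C\delta n/\eta^2}$, a union bound finishes the proof once $\delta$ is a sufficiently small multiple of $\eta^4$.
\end{proof}

\begin{lem}\label{lemTrace}
There is an absolute constant $\delta\in(0,1/3)$ such that, for all large $n$ and all $\delta$-regular laws $\mu,\nu$ on $\UU(n)$,
\[
\sum_{1\le j\le\delta n}\big|\E\tr(VU)^j\big|\le\frac n4.
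\]
\end{lem}

\begin{proof}
Let $m_j:=\E\tr\bi((V_0+T)(U_0+S)\bi)^j$. It differs from $\E\tr(VU)^j$ by at most $4ne^{-\delta n^2}$. Since $\E\tr(V_0U_0)^j=0$, replacing the factors one at a time and using \eqref{ST} gives
\begin{equation}\label{smallj}
|m_j|\le2j\sqrt{C_1\delta}\;n.
\end{equation}
We use this bound for $j<30$.

Now let $30\le j\le\delta n$. Expanding the power gives $4^j$ words of length $2j$, whose letters alternate between $\{V_0,T\}$ and $\{U_0,S\}$. Let $m_{k,l}$ be the sum of the expected traces of the words with $k$ letters $S$ and $l$ letters $T$. We treat $k+l\le j$ and $k+l>j$ separately.

\emph{Few displacements.} For a matrix $M$, let $\Gamma_q(M)$ be the restriction of $M^{\otimes j}$ to the subspace $\mathcal E_q:=\Sym^{j-q}\C^n\otimes\bigwedge^q\C^n$. The map $\Gamma_q$ is multiplicative. The power series $h(z):=\det(I-zM)^{-1}$ satisfies
\[
h(z)=\sum_iz^i\tr\Sym^iM,\qquad\frac1{h(z)}=\sum_q(-z)^q\tr{\textstyle\bigwedge^q}M,\qquad\frac{zh'(z)}{h(z)}=\sum_{i\ge1}z^i\tr M^i.
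\]
Therefore $\tr M^j=\sum_{q=0}^{j-1}(-1)^q(j-q)\tr\Gamma_q(M)$. By independence,
\begin{equation}\label{mkl}
m_{k,l}=\sum_{q=0}^{j-1}(-1)^q(j-q)\tr(A'_{q,l}A_{q,k}),
\end{equation}
where $A_{q,k}$ is the coefficient of $s^k$ in $\E\Gamma_q(U_0+sS)$, and $A'_{q,l}$ is the coefficient of $t^l$ in $\E\Gamma_q(V_0+tT)$.

The matrix $A_{q,k}$ is a sum of $\binom jk$ terms. Each is the compression to $\mathcal E_q$ of an expected tensor product with $S$ in $k$ positions and $U_0$ in the others. Suppose that $p$ of these $k$ positions are among the first $j-q$. After a reordering of the positions, $\mathcal E_q$ is contained in $\Sym^p\C^n\otimes\bigwedge^{k-p}\C^n\otimes(\C^n)^{\otimes(j-k)}$. Compression does not increase the Frobenius norm. Applying Lemma \ref{lemBessel}a) to each entry of $\Sym^pS\otimes\bigwedge^{k-p}S$, we see that the squared Frobenius norm of the term is at most
\begin{equation}\label{term}
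(2j/n)^{j-k}\;\E\Big[\|\Sym^pS\|_F^2\;\|{\textstyle\bigwedge^{k-p}}S\|_F^2\Big].
\end{equation}
The two squared norms are a complete homogeneous and an elementary symmetric polynomial in the eigenvalues of $S^*S$, which lie in $[0,4]$. For $0<u\le1/8$, either polynomial of degree $i$ is at most
\[
u^{-i}\det(I-uS^*S)^{-1}\le u^{-i}e^{2uC_1\delta n}.
\]
With $u=j/(8\delta n)$, the expectation in \eqref{term} is at most $C^j(\delta n/j)^k$. Hence
\[
\|A_{q,k}\|_F\le C^j(j/n)^{j/2-k}\delta^{k/2},
\]
and the same holds for $A'_{q,l}$ with $l$ in place of $k$. If $k+l\le j$, then \eqref{mkl} and $j/n\le\delta$ give
\begin{equation}\label{few}
|m_{k,l}|\le C^j(j/n)^{j-k-l}\delta^{(k+l)/2}\le C^j\delta^{j/2}.
\end{equation}
The constant $C$ does not depend on $\delta$.

\emph{Many displacements.} Take a word with more than $j$ letters from $\{S,T\}$. Cut it into $\lfloor2j/5\rfloor$ consecutive blocks of five letters and a remainder of at most four letters. Call a block \emph{heavy} if it has at least three letters from $\{S,T\}$. If there are $w$ heavy blocks, then $j+1\le3w+4j/5+4$. Thus $w\ge j/15-1\ge j/30$.

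Among any three of five consecutive positions, two are at distance $2$ or $3$. Two displacement letters at distance $2$ enclose one of the four products of length three in \eqref{six}. Two at distance $3$ either enclose $SV_0U_0T$ or $TU_0V_0S$, or have another displacement letter between them, which yields a pair at distance $2$. So every heavy block contains a product from \eqref{six}.

Apply Lemma \ref{lemWords} with $24\eta=64^{-30}$. On the event of that lemma the word has norm at most $4^j64^{-j}$, and its norm never exceeds $4^j$. Summing over at most $4^j$ words, we obtain
\begin{equation}\label{many}
\sum_{k+l>j}|m_{k,l}|\le n4^{-j}+n16^je^{-\eta^2n/4}.
\end{equation}

By \eqref{smallj}, \eqref{few} and \eqref{many}, the sum in the lemma is at most
\[
900\sqrt{C_1\delta}\,n+\sum_{j\ge30}\big((C\sqrt\delta)^j+n4^{-j}\big)+n^216^{\delta n}e^{-\eta^2n/4}+4n^2e^{-\delta n^2}.
\]
This is at most $n/4$ if we first fix $\delta$ small enough and then take $n$ large.
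\end{proof}

\subsection{The inequality}

Proposition \ref{proMin} lets us remove the regularity assumption.

\begin{thm}\label{thmEnt}
There are absolute constants $c_0,C_0>0$ such that the following holds for all large $n$ and all $k\ge1$. If $(U_1,\dots,U_k)\sim\mu$ and $(V_1,\dots,V_k)\sim\nu$ are independent elements of $\UU(n)^k$, then
\begin{equation}\label{Ent}
H(\mu)+H(\nu)\ \ge\ c_0n^2\Big(k-\E\sum_{i=1}^kZ_{C_0/n}(U_i,V_i)\Big).
\end{equation}
\end{thm}

\begin{proof}
Take $\delta$ from Lemma \ref{lemTrace}, and set $c_0=\delta/4$ and $C_0=12\pi/\delta$. Use $\xi=C_0/n$ and $\lambda=c_0n^2$ in \eqref{Phi}, keeping these values in all dimensions. For $k=1$ the claim is that $\Phi_n\ge\lambda$.

Suppose that $\Phi_n<\lambda$. The sequence $\Phi_m$ is nonnegative and nondecreasing, so some $m\in(n/2,n]$ satisfies
\[
\Phi_m-\Phi_{m-1}\le2\lambda/n\le\delta m,\qquad\Phi_m<\lambda\le\delta m^2.
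\]
By Proposition \ref{proMin}, a minimizing pair of laws in dimension $m$ is $\delta$-regular. Let $U,V$ be independent with these laws, and let $J:=\lfloor\delta m\rfloor$. For large $n$ we have $J\ge\delta n/4$, so $\xi\ge3\pi/J$.

The coefficients of a nonnegative trigonometric polynomial $R$ are bounded in modulus by its mean $\bar R$. If its degree is at most $J$, Lemma \ref{lemTrace} therefore gives
\begin{equation}\label{local}
\tfrac12m\bar R\le\E\sum_zR(z)\le\tfrac32m\bar R,
\end{equation}
where $z$ runs over the eigenvalues of $VU$. Let $P(z):=\sqrt{2/J}\sum_{i=1}^{J-1}\sin(\pi i/J)z^i$. On the unit circle, $|P|^2$ has mean $1$ and is at most $J$. The mean of $|1-z|^2|P|^2$ is $4\sin^2(\pi/2J)\le\xi^2/9$. Applying \eqref{local} to both polynomials, we get
\[
\xi^2J\;\E Z_\xi(U,V)\ \ge\ \E\sum_z(\xi^2-|1-z|^2)|P(z)|^2\ \ge\ \frac{m\xi^2}{3}.
\]
Hence $\E Z_\xi(U,V)\ge1/(3\delta)\ge1$. This forces $\Phi_m\ge\lambda$, a contradiction.

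For general $k$, condition on $U_1,V_1,\dots,U_{i-1},V_{i-1}$. The matrices $U_i$ and $V_i$ remain independent, with laws $\mu(\cdot\mid U_1,\dots,U_{i-1})$ and $\nu(\cdot\mid V_1,\dots,V_{i-1})$. Apply the case $k=1$ to these laws, take expectations and sum over $i$. The chain rule for relative entropy gives \eqref{Ent}.
\end{proof}

\section{Communication complexity}

\subsection{Results on solving AECCO problems}

Consider the instance of \eqref{AECCO} with $G=F=0$ and the constraints $w-Ux=0$ and $x-Vw=b$. Eliminating $w$ leaves the linear system $(I-VU)x=b$. We first check that for random blocks this system is unusually well conditioned with probability bounded away from zero.

\begin{lem}\label{lemGap}
For every $\theta>0$ there is $p\in(0,1)$ such that, for all large $n$, a matrix $W\sim\sigma_n$ satisfies $\|(I-W)^{-1}\|_F^2\le\theta n^2$ with probability at least $p$.
\end{lem}

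\begin{proof}
Write the eigenvalues, in random order, as $e^{\mathrm is_j/n}$ with $s_j\in(-\pi n,\pi n]$. Each $s_j$ is uniform. By Weyl's formula \cite{Me}, the joint density is proportional to $\prod_{i<j}\sin^2((s_i-s_j)/2n)$. Since $|1-e^{\mathrm is/n}|\ge2|s|/(\pi n)$, it suffices to prove that
\begin{equation}\label{gapclaim}
\PP\Big(\sum_js_j^{-2}\le9/h\Big)\ge e^{-Ch^2}\qquad\text{for }h\ge1,\ n\ge6h.
\end{equation}

Let $\psi(s):=\sum_{|s_j|>4h}\log\sin^2((s-s_j)/2n)$, and consider the event
\[
\#\{j:|s_j|\le4h\}\le8h,\qquad\sum_{|s_j|>2h}s_j^{-2}\le\frac1h,\qquad\psi'(0)\ge0.
\]
By Markov's inequality, each of the first two conditions fails with probability at most $1/(2\pi)$. By reflection symmetry, the event has probability at least $1/3$.

On this event, move each point $s\in[-2h,2h]$ to $(s+6h)/4\in[h,2h]$ and leave the other points fixed. This map of configurations is injective, and its Jacobian is at least $4^{-8h}$. Every configuration in its image has $\sum_js_j^{-2}\le9/h$.

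It remains to compare densities. A distance between two points of $[-4h,4h]$ shrinks by a factor of at most $4$. The corresponding factor of the density then shrinks by at most $16$, and there are at most $(8h)^2$ such pairs. For the remaining pairs, note that on $[-2h,2h]$
\[
|\psi''|\le2\pi^2\sum_{|s_j|>4h}s_j^{-2}\le2\pi^2/h,
\]
and hence $\psi'\ge-4\pi^2$. At most $8h$ points move, each to the right and by at most $3h$. So the logarithm of the density decreases by at most $Ch^2$ in total, and \eqref{gapclaim} follows.
\end{proof}

\begin{thm}\label{thmLin}
Let $C\le\kappa\le d$. Alice holds an orthogonal matrix $U\in\R^{d\times d}$, Bob holds an orthogonal matrix $V\in\R^{d\times d}$, and both know $b\in\R^d$. They are promised that
\[
\|(I-VU)^{-1}\|\le\kappa\qquad\text{and}\qquad\|(I-VU)^{-1}b\|\le1.
\]
Every protocol that solves the problem of finding $x$ with $\|(I-VU)x-b\|\le1/\kappa$ has cost at least $c\,d\kappa$.
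\end{thm}

\begin{proof}
Let $\ell$ be the cost. The promises imply that a correct output has norm at most $2$. Put $n=\lfloor\kappa/2\rfloor$ and $k=\lfloor d/(2n)\rfloor\ge1$, so that $kn^2\ge cd\kappa$. Identify $\R^{2kn}$ with $\C^{kn}$. On any remaining coordinates take $U=I$, $V=-I$ and $b=0$, and discard those coordinates of the output.

Let $U$ and $V$ be block diagonal, with $2k$ independent blocks $U_i,V_i\sim\sigma_n$. Set $M:=I-VU$. Let $Z$ be the number of complex singular values of $M$ below $C_0/n$, which is the sum appearing in \eqref{Ent}. Define $\theta$ by $4(2C_0+5)^2\theta=e^{-8}$, take $p$ from Lemma \ref{lemGap}, and put
\[
R:=2n\sqrt{\theta k},\qquad t:=\lceil\log(1/p)\rceil.
\]
Note that $t$ is an absolute constant.

\emph{A test.} The parties draw a standard complex Gaussian vector $b\in\C^{kn}$ from their shared coins and run the protocol with right-hand side $b/R$. Let $x$ be $R$ times the output. Alice announces failure if $\|x\|>2R$. Otherwise she sends net points $\hat x$ and $\hat w$ within $R/n$ of $x$ and $Ux$. Bob announces success if and only if $\|\hat x-V\hat w-b\|\le3R/n$. The test costs at most $\ell+Ckn\log n$ bits. It succeeds whenever $\|x\|\le2R$ and $\|Mx-b\|\le R/n$. Conversely, on any input, success implies
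\begin{equation}\label{pass}
\|x\|\le2R,\qquad\|Mx-b\|\le5R/n.
\end{equation}
The parties run $t$ tests with independent coins. Let $\mathcal A$ be the event that all of them succeed.

\emph{The event $\mathcal A$ is not too rare.} With probability at least $p^k$, every block $V_iU_i$ satisfies the bound of Lemma \ref{lemGap}. In that case $\|M^{-1}\|\le n\le\kappa$ and $\E_b\|M^{-1}b\|^2\le R^2/4$. Both promises then hold with probability at least $3/4$, so each test succeeds with probability at least $1/2$. Therefore
\begin{equation}\label{complete}
\PP(\mathcal A)\ge p^k2^{-t}\ge e^{-2tk}.
\end{equation}

\emph{On $\mathcal A$ there are few small singular values.} Fix $U,V$, and let $\Pi$ project onto the left singular vectors of $M$ counted by $Z$. By \eqref{pass}, success implies $\|\Pi b\|\le(2C_0+5)R/n$, that is, $\|\Pi b\|^2\le e^{-8}k$. Since $\|\Pi b\|^2$ is a sum of $Z$ independent standard exponential variables, this has probability at most
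\[
e^k\,\E_b\exp(-e^8\|\Pi b\|^2)=e^k(1+e^8)^{-Z}\le e^{k-8Z}.
\]
Consequently $\E[e^{8tZ}\mathbf 1_{\mathcal A}]\le e^{tk}$. By \eqref{complete} and Jensen's inequality,
\begin{equation}\label{sound}
\E[Z\mid\mathcal A]\le3k/8.
\end{equation}

\emph{Counting transcripts.} Let $\omega$ denote all the coins, including the $t$ right-hand sides, and let $\tau$ be the transcript of the $t$ tests. The pair $(\omega,\tau)$ determines whether $\mathcal A$ occurs. For fixed $\omega$, the inputs that produce a given transcript form a product set. So, conditionally on $(\omega,\tau)$, the matrices $U$ and $V$ are independent, and their relative entropies add up to $\log(1/\PP(\tau\mid\omega))$. Apply Theorem \ref{thmEnt} to these conditional laws, average over $\mathcal A$, and use \eqref{sound}:
\[
\frac58c_0kn^2\ \le\ \E\Big[\log\frac1{\PP(\tau\mid\omega)}\Bigm|\mathcal A\Big]\ \le\ \log\frac{\E[1/\PP(\tau\mid\omega)]}{\PP(\mathcal A)}\ \le\ t(\ell+Ckn\log n)+2tk.
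\]
In the last step we used \eqref{complete} and the fact that $\E[1/\PP(\tau\mid\omega)]$ is at most the largest number of transcripts possible for one $\omega$. For large $n$ it follows that $\ell\ge ckn^2\ge cd\kappa$.
\end{proof}

A geometric form of the theorem is convenient for applications.

\begin{cor}\label{corFlat}
Suppose that Alice holds a linear subspace $\mathcal U\subset\R^d$, Bob holds an affine subspace $\mathcal V\subset\R^d$, and $\mathcal U\cap\mathcal V$ meets the unit ball. If $\min\{d,1/\eta\}\ge C$, then finding a point within distance $\eta$ of both subspaces costs at least $c\,d\min\{d,1/\eta\}$ bits.
\end{cor}

\begin{proof}
Take an instance of Theorem \ref{thmLin} in dimension $m=\lfloor d/2\rfloor$ with $\kappa=\min\{m,1/(4\eta)\}$. In $\R^{2m}\subset\R^d$, let $\mathcal U$ consist of the points $(x,w)/\sqrt2$ with $w=Ux$, and let $\mathcal V$ consist of those with $x-Vw=b$. These subspaces meet in the unit ball. The distances from $(x,w)/\sqrt2$ to them are $\|w-Ux\|/2$ and $\|x-Vw-b\|/2$. If both are at most $\eta$, then $\|(I-VU)x-b\|\le4\eta\le1/\kappa$.
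\end{proof}

\begin{cor}\label{corTL}
Suppose that Alice and Bob hold convex functions $f_1$ and $f_2$ on $\R^d$ whose sum has a minimizer in the unit ball. Consider the following three classes:
\begin{enumerate}
\item[a)] both functions are $M$-Lipschitz, and $N=M/\eps$;
\item[b)] both are quadratic with Hessians at most $LI$, and $N=\sqrt{L/\eps}$;
\item[c)] both are quadratic with Hessians between $L_0I$ and $LI$, $\eps\le L_0$, and $N=\sqrt{L/L_0}$.
\end{enumerate}
In each class, if $\min\{d,N\}\ge C$, then minimizing $f_1+f_2$ to accuracy $\eps$ costs at least $c\,d\min\{d,N\}$ bits.
\end{cor}

\begin{proof}
Let $r_1$ and $r_2$ be the distance functions to $\mathcal U$ and $\mathcal V$ in Corollary \ref{corFlat}. For a), take $f_i=Mr_i$ and $\eta=\eps/M$. For b), take $f_i=Lr_i^2/2$ and $\eta=\sqrt{2\eps/L}$. For c), take $f_i=(L-L_0)r_i^2/2+L_0\|\cdot\|^2/2$. The optimal value is then at most $L_0$, so the minimizer lies in the unit ball. An $\eps$-minimizer has $r_1^2+r_2^2\le4L_0/(L-L_0)$.
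\end{proof}

The same proof applies if the minimization is restricted to any publicly known convex set that contains the unit ball, for instance a cube. Thus the factor $d^2$ in the cutting plane protocol of \cite{TL} is necessary, even for randomized protocols.

\subsection{Results on solving UCO problems in a bounded domain}

We first give the upper bounds. Part a) adapts the analysis of \cite{OCLP} to rounded messages, and part b) adapts the center of gravity protocol of \cite{TL}.

\begin{pro}\label{proUp}
Let $N_\eps\ge2$.
\begin{enumerate}
\item[a)] Algorithm 1 satisfies
\begin{equation}\label{rate}
f(x_{N+1}^{ag})-f^*\le\frac{4L_GD_X^2}{N^2}+\frac{6D_{X,K}D_Y}{N}.
\end{equation}
With $N=\lceil7N_\eps\rceil$, it finds an $\eps$-solution using $O(dN_\eps\log N_\eps)$ bits.
\item[b)] There is a deterministic protocol that finds an $\eps$-solution using $O(d^2\log^2N_\eps)$ bits.
\end{enumerate}
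\end{pro}

\begin{proof}
a) Let $x^*$ be optimal, and write $v_t=Kx_t$ and $v^*=Kx^*$. Step 4 gives $y_{t+1}\in\partial F(w_{t+1})\subset Y$. It follows that every rounded vector lies in the ball covered by its net, and that $\|g_t-\nabla G(x_t^{md})\|\le2\gamma L_GD_X$.

Since $x_{t+1}^{ag}-x_t^{md}=\alpha_t(x_{t+1}-x_t)$, smoothness and convexity give
\[
G(x_{t+1}^{ag})\le(1-\alpha_t)G(x_t^{ag})+\alpha_tG(x^*)+\alpha_t\langle\nabla G(x_t^{md}),x_{t+1}-x^*\rangle+\tfrac12L_G\alpha_t^2\|x_{t+1}-x_t\|^2.
\]
Multiplying by $t(t+1)/2$ and summing, we obtain
\begin{equation}\label{u1}
\tfrac{N(N+1)}2\big[G(x_{N+1}^{ag})-G(x^*)\big]\le\sum_{t=1}^N\Big[t\langle\nabla G(x_t^{md}),x_{t+1}-x^*\rangle+L_G\|x_{t+1}-x_t\|^2\Big].
\end{equation}
For a sequence $(u_t)$ and a point $u$, let $\Delta_t(u):=\|u-u_t\|^2-\|u-u_{t+1}\|^2-\|u_{t+1}-u_t\|^2$. We use this notation for the sequences $(x_t)$, $(v_t)$ and $(y_t)$. For any $y$ in the domain of $F^*$, the optimality conditions of steps 3 and 4 read
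\begin{align}
t\langle g_t,x_{t+1}-x^*\rangle+t\langle\hat y_t,v_{t+1}-v^*\rangle&\le L_G\Delta_t(x^*)+\tfrac{(t-1)\rho}2\Delta_t(v^*),\label{u2}\\
t\big[\langle\hat v_{t+1},y-y_{t+1}\rangle-F^*(y)+F^*(y_{t+1})\big]&\le\tfrac t{2\rho}\Delta_t(y).\label{u3}
\end{align}
Replacing $g_t,\hat y_t,\hat v_{t+1}$ by $\nabla G(x_t^{md}),\tilde y_t,v_{t+1}$ changes the sum of the left sides by at most $2t\gamma(L_GD_X^2+D_{X,K}D_Y)$. With $e_t:=t\langle y_{t+1}-y_t,v_{t+1}-v^*\rangle$ and $e_0=0$, we also have
\begin{equation}\label{u4}
\begin{aligned}
t\langle y_{t+1}-\tilde y_t,v_{t+1}-v^*\rangle&=e_t-e_{t-1}-(t-1)\langle y_t-y_{t-1},v_{t+1}-v_t\rangle\\
&\le e_t-e_{t-1}+\tfrac{t-1}{2\rho}\|y_t-y_{t-1}\|^2+\tfrac{(t-1)\rho}2\|v_{t+1}-v_t\|^2.
\end{aligned}
\end{equation}

Sum \eqref{u2}--\eqref{u4} over $t$ and add \eqref{u1}. The squared increments in \eqref{u1} and \eqref{u4} are absorbed by those in the $\Delta_t$. Summation by parts bounds the rest of the $\Delta_t$ terms by
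\[
L_GD_X^2+\tfrac{N\rho}2D_{X,K}^2+\tfrac N{2\rho}D_Y^2,
\]
and $e_N\le ND_{X,K}D_Y$. Finally, $\langle v^*,y_{t+1}\rangle-F^*(y_{t+1})\le F(v^*)$ and $\sum_ttv_{t+1}=\frac{N(N+1)}2Kx_{N+1}^{ag}$. We conclude that
\[
G(x_{N+1}^{ag})+\langle Kx_{N+1}^{ag},y\rangle-F^*(y)-f^*\le\frac{2L_GD_X^2}{N^2}+\frac{4D_{X,K}D_Y}N+2\gamma(L_GD_X^2+D_{X,K}D_Y).
\]
Taking the supremum over $y$ gives \eqref{rate}.

b) Use the same nets with $\gamma=c/N_\eps^2$ for a small constant $c$. Alice maintains a convex set, initially $X$, and lets $x_t$ be its center of gravity. She sends $x_t$ and $Kx_t$, rounded. At the points he receives, Bob returns the rounded gradient of $G$, a rounded subgradient of $F$, and the values of $G-G(0)$ and $F-F(0)$ to accuracy $\eps/100$. Since $L_GD_X^2+D_{X,K}D_Y\le2\eps N_\eps^2$, this takes $O(d\log N_\eps)$ bits. It gives Alice the value $f(x_t)-f(0)$ to accuracy $\eps/4$, and a vector $g$ with
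\[
f(x)\ge f(x_t)+\langle g,x-x_t\rangle-\eps/4\qquad\text{for all }x\in X.
\]
She discards the points with $\langle g,x-x_t\rangle\ge0$, and stops if none remain. By Gr\"unbaum's inequality \cite{Gr}, a halfspace containing the center of gravity holds at least a fraction $1/e$ of the volume, measured here in the affine hull of $X$. So within $O(d\log N_\eps)$ steps a point of $x^*+\gamma(X-x^*)$ is discarded. The variation of $f$ on $X$ is $O(\eps N_\eps^2)$, so $f(x_t)\le f^*+\eps/2$ at that step. Alice outputs the iterate with the smallest estimated value.
\end{proof}

\begin{thm}\label{thmUCO}
Let $\min\{d,N_\eps\}\ge C$. The least cost $\mathcal C$ of a protocol that finds an $\eps$-solution of \eqref{UCO} satisfies
\[
c\,d\min\{d,N_\eps\}\ \le\ \mathcal C\ \le\ C\,d\min\{d\log N_\eps,\,N_\eps\}\log N_\eps.
\]
\end{thm}

\begin{proof}
The upper bound is Proposition \ref{proUp}. For the lower bound, take $\mathcal U$ and $\mathcal V$ from Corollary \ref{corFlat}, and let $X$ be the intersection of $\mathcal U$ with the centered ball of radius $D_X/2$.

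If the first term of \eqref{Neps} is the larger one, take
\[
K=0,\qquad F=0,\qquad G=\tfrac{L_G}2\dist^2\big(\cdot,\tfrac{D_X}2\mathcal V\big).
\]
Otherwise take
\[
G=0,\qquad K=\tfrac{D_{X,K}}{D_X}I,\qquad F=\tfrac{D_Y}2\dist\big(\cdot,\tfrac{D_{X,K}}2\mathcal V\big).
\]
Both instances are admissible and have $f^*=0$. If $x$ is an $\eps$-solution, then $2x/D_X$ lies in $\mathcal U$. Its distance to $\mathcal V$ is at most $\sqrt{8\eps/(L_GD_X^2)}$ in the first case and at most $4\eps/(D_{X,K}D_Y)$ in the second. In both cases Corollary \ref{corFlat} applies with $\eta=8/N_\eps$.
\end{proof}

Table \ref{tab} summarizes the bounds. Two remarks are in order. Firstly, the second instance above has $G=0$. The bound $\Omega(d\min\{d,D_{X,K}D_Y/\eps\})$ therefore also holds when Alice owns $G$, as she does in classical ADMM. Neither exact subproblem solutions nor any exchange of curvature information can improve the $1/N$ term by more than a logarithmic factor in total communication, as long as $N\le d$. Secondly, for $N_\eps\ge d$ the lower bound equals the size of a dense $d\times d$ matrix. At that accuracy the parties can do essentially no better than to transmit an entire block of the linear system.

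\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Bits required for an $\eps$-solution of the UCO problem}\label{tab}
\begin{tabular}{llll}
\hline
Range&Lower bound, any protocol&Upper bound&Method\\\hline
$C\le N_\eps\le d$&$\Omega(dN_\eps)$&$O(dN_\eps\log N_\eps)$&rounded AL-ADMM\\
$N_\eps\ge d\ge C$&$\Omega(d^2)$&$O(d^2\log^2N_\eps)$&centers of gravity\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

The communication complexity of two-block convex composite optimization is $d\min\{d,N_\eps\}$ up to logarithmic factors. Accelerated ADMM attains this bound until its iteration count reaches the dimension, and a cutting plane method attains it afterwards. The lower bound holds for all randomized protocols, and already for linear systems with polynomially bounded condition number. We have not tried to optimize its constant, which is very small. The logarithmic factors are not settled here. In particular, we do not know whether the coefficient of $\log(1/\eps)$ must be quadratic in $d$ for general Lipschitz functions as $\eps\to0$.

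\begin{thebibliography}{99}\small

\bibitem{AS} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In \emph{Conference on Learning Theory}, 2020.

\bibitem{CS} J. I. Chu and G. Schnitger. The communication complexity of several problems in matrix computation. \emph{J. Complexity}, 7, 1991.

\bibitem{DKS} Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In \emph{Conference on Learning Theory}, 2019.

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{FH} W. Fulton and J. Harris. \emph{Representation Theory: A First Course}. Springer, 1991.

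\bibitem{GLP} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. In \emph{Symposium on Theory of Computing}, 2024.

\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.}, 45, 2016.

\bibitem{GV} W. T. Gowers and E. Viola. Interleaved group products. \emph{SIAM J. Comput.}, 48, 2019.

\bibitem{Gr} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.

\bibitem{KA} J. H. Korhonen and D. Alistarh. Towards tight communication lower bounds for distributed optimisation. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{Me} E. S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

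\bibitem{Ne} Yu. A. Neretin. Hua-type integrals over unitary groups and over projective limits of unitary groups. \emph{Duke Math. J.}, 114, 2002.

\bibitem{OCLP} Y. Ouyang, Y. Chen, G. Lan, and E. Pasiliao Jr. An accelerated linearized alternating direction method of multipliers. \emph{SIAM J. Imaging Sci.}, 8, 2015. arXiv:1401.6607.

\bibitem{OX} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185, 2021.

\bibitem{Ra} A. A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.}, 106, 1992.

\bibitem{Sh} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

\bibitem{St} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36, 1965.

\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity}, 3, 1987.

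\bibitem{VWW} S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. In \emph{Symposium on Discrete Algorithms}, 2020.

\bibitem{Vi} T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. \emph{Chicago J. Theoret. Comput. Sci.}, 2012.

\end{thebibliography}

\end{document}
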